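# False discovery rate control for the target-decoy search strategy under positive dependence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

**Motivation:** Adding 1 to the decoy count makes target-decoy search control the false discovery rate (FDR) when the labels of incorrect identifications are independent. Independence fails whenever several spectra are matched to one peptide.

**Result:** We replace independence by positive association and a bound $v$ on the variance inflation of the decoy count. For every list length and every level $\alpha$, replacing the decoy count $D$ by
$$\Big(\sqrt{D+v\log(30/\alpha)}+\sqrt{3v}\Big)^2$$
controls the FDR. This criterion is deterministic, needs no independent groups, and has a relative cost that vanishes as $D$ grows. Both the square-root term and the logarithm are necessary. We also determine the worst-case FDR of the original "+1" criterion as $\alpha\to0$. It is asymptotic to $m\alpha$ with at most $m$ spectra per peptide, has order $\alpha\log^*(1/\alpha)$ under summable covariances, and is asymptotic to $\frac{v-1}{2}\alpha\log(1/\alpha)$ under the variance bound alone.

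## 1 INTRODUCTION

In shotgun proteomics, mass spectra are searched against target peptides and artificial decoy peptides (Elias and Gygi, 2007). Let $T_k$ and $D_k$ count the targets and decoys among the $k$ best-scoring identifications. For a positive nondecreasing function $\psi$ and $\alpha\in(0,1)$, call position $k$ *feasible* if
$$\psi(D_k)\le\alpha T_k. \tag{1}$$
The *$\psi$-criterion* reports the targets up to the last feasible position $K$. If no position is feasible, $K=0$.

He et al. (2015, Theorem 2) proved that the *+1 criterion*, $\psi(d)=d+1$, controls the FDR when incorrect identifications are labeled by independent fair coins. Barber and Candès (2015) proved the same result for knockoffs. The constant 1 cannot in general be reduced (He et al., 2015; Rajchert and Keich, 2022). He et al. also showed that the criterion fails at the spectrum level, where matches to one peptide share a label, and asked whether control is possible there. The failure occurs in real data (Lin et al., 2022).

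Later work treats dependence in three ways.

* If the odds of a target label, given all other labels, are at most $\Gamma$, then the FDR is at most $\Gamma\alpha$ (Barber et al., 2020; Li and Candès, 2021; see Zhang, 2026, for refinements). A single repeated label makes $\Gamma$ infinite.
* For independent groups of size at most $m$, Theorem 1.1 of Chen et al. (2019) validates $\psi(d)=3.9(d+m)$ under sign symmetry. The filter of Gu et al. (2024) uses the groups explicitly and pays the factor 1.93 of Katsevich and Sabatti (2019). These factors persist however long the list is.
* Weak-dependence conditions give asymptotic control (Dai et al., 2023; Du et al., 2023).

For the Benjamini–Hochberg procedure, positive regression dependence is sufficient (Benjamini and Yekutieli, 2001). Zhang (2026) showed that neither positive dependence alone nor zero correlation alone protects the +1 criterion.

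In this work, we show that positive association and a variance bound together give finite-sample control with $\psi(d)=d+O(\sqrt d)$. Thus no constant factor is lost, and spectrum-level control follows as a special case. We prove lower bounds of matching order, and we extend the theorem of He et al. to a sharp bound for the unmodified criterion.

## 2 THEORETICAL ANALYSIS

### 2.1 FDR of dependent identifications

We condition on the ranking (with ties already broken), on which identifications are incorrect, and on the labels of the others. Further conditioning is allowed. In proteomics, the other identifications are all targets. Our upper bounds also allow them to be decoys, as for knockoffs.

Let $X_1,X_2,\dots$ be the labels of the incorrect identifications in rank order, with $+1$ for a target and $-1$ for a decoy. Put $S_j=X_1+\dots+X_j$ and $S_0=0$. We keep the Equal Chance Assumption, $E X_j=0$. If $I_k$ counts the incorrect targets among the first $k$ positions, then
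$$\mathrm{FDP}=I_K/\max(T_K,1),\qquad \mathrm{FDR}=E(\mathrm{FDP}).$$

The labels are *associated* if $\operatorname{Cov}(f(X),g(X))\ge0$ for all coordinatewise nondecreasing $f$ and $g$. Nondecreasing functions of independent variables are associated, as are unions of independent associated families (Esary et al., 1967). For $v\ge1$, consider three classes of lists.

* $\mathcal R(v)$, **redundant spectra** ($v$ an integer). The labels form independent groups of size at most $v$ and are equal within each group. Groups may be interleaved in the ranking.
* $\mathcal C(v)$, **summable covariances**. The labels are associated, and $\sum_j\operatorname{Cov}(X_i,X_j)\le v$ for all $i$.
* $\mathcal V(v)$, **bounded variance inflation**. The labels are associated, and $\operatorname{Var}(S_j)\le vj$ for all $j$.

We have $\mathcal R(v)\subset\mathcal C(v)\subset\mathcal V(v)$. The class $\mathcal R(1)$ is the model of He et al. The class $\mathcal R(m)$ is its spectrum-level version, in which distinct incorrect peptides have independent labels, given the ranking and the grouping of spectra.

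The larger classes need not contain any independent groups. For example, a stationary symmetric two-state Markov chain with lag-one correlation $\lambda\in[0,1)$ lies in $\mathcal C((1+\lambda)/(1-\lambda))$.

We write $x\wedge y=\min(x,y)$. Logarithms are natural, and $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to at most 1.

### 2.2 FDR inflation

Let $F_\alpha(\mathcal A)$ be the supremum of the FDR of the +1 criterion over all finite lists in the class $\mathcal A$.

***Theorem 1 (FDR Inflation Theorem).*** *Fix an integer $m\ge1$ and a real $v>1$. As $\alpha\to0$,*

*(a)* $(m-o(1))\alpha\le F_\alpha(\mathcal R(m))\le m\alpha$;

*(b)* $\big(\tfrac{v-1}{51}-o(1)\big)\alpha\log^*(1/\alpha)\le F_\alpha(\mathcal C(v))\le153\,v\,\alpha\log^*(1/\alpha)$;

*(c)* $F_\alpha(\mathcal V(v))=\big(\tfrac{v-1}{2}+o(1)\big)\alpha\log(1/\alpha)$.

*The upper bounds in (a) and (b) hold for every $\alpha\in(0,1)$.*

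For $m=1$, part (a) is the FDR Control Theorem of He et al. We prove its upper bound here by extending the leave-one-out argument of Barber et al. (2020) to unequal weights. The rest is proved in the Supplementary Information.

*Proof of the upper bound in (a).* Let $w_g(k)$ count the members of group $g$ among the first $k$ positions. Let $K_g$ and $R_g$ be the cutoff and the number of reported targets after the label of $g$ is set to $+1$. Put $e_g=w_g(K_g)$ and $H_g=e_g/\max(R_g,1)$. Since $H_g$ does not depend on the label of $g$,
$$\mathrm{FDR}=E\sum_{g\text{ target}}H_g=E\sum_{g\text{ decoy}}H_g .$$
We show that the last sum is at most $m\alpha$ for every labeling.

Only decoy groups with $e_g\ge1$ contribute. For such a group, feasibility of $K_g$ after the change gives
$$H_g\le\frac{\alpha e_g}{D_{K_g}-e_g+1}.$$
If $K_g<K_{g'}$ for two such groups, then $e_g<e_{g'}$. Otherwise $w_g(K_{g'})\ge e_g\ge e_{g'}$, so changing $g$ would also make $K_{g'}$ feasible.

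Collect groups with equal $K_g$ into batches, in increasing order of $K_g$. Let $m_t$ and $A_t$ be the maximum and the sum of the $e_g$ in batch $t$. Then $0=m_0<m_1<m_2<\dots\le m$, and $D_{K_g}\ge A_t+m_{t-1}$ in batch $t$.

Put $\delta_t=m_t-m_{t-1}$, so that $1\le\delta_t\le A_t$. Batch $t$ contributes at most
$$\frac{\alpha A_t}{A_t-\delta_t+1}\le\alpha\delta_t,$$
because $(\delta_t-1)(A_t-\delta_t)\ge0$. Finally, $\sum_t\delta_t\le m$. ■

### 2.3 FDR control

Theorem 1 gives control by lowering the level, but this inflates the decoy count by a fixed factor. We want $\psi(d)/d\to1$. Without association this is impossible, even for very local dependence.

***Proposition 1.*** *Suppose that $\psi(d)\ge d$ and $\liminf_{d\to\infty}\psi(d)/d=1$. There is a list whose incorrect labels are fair and form independent groups of size at most 3, and on which the $\psi$-criterion has FDR greater than $\alpha$.*

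*Proof.* Put $N_1=\lceil\psi(0)/\alpha\rceil$ and fix $k$ with $k/(N_1+k)>\alpha$. Let $\eta_1,\dots,\eta_k,\zeta_1,\dots,\zeta_d$ be independent fair signs. The list consists of the following, in order:

1. $N_1$ correct targets;
2. the labels $\eta_1,\dots,\eta_k$;
3. two copies of each $-\eta_i$;
4. the $d$ pairs $(\zeta_i,-\zeta_i)$;
5. $N_2$ correct targets, where $N_1+N_2=\lceil\psi(d+2k-1)/\alpha\rceil-(d+k+1)$.

For large $d$ we have $N_2\ge0$. If exactly $p$ of the $\eta_i$ equal $+1$, there are $d+k+p$ decoys and $d+2k-p$ incorrect targets.

If $p<k$, the last position is feasible and $\mathrm{FDP}\ge(d+k+1)/\lceil\psi(d+2k-1)/\alpha\rceil$. This bound tends to $\alpha$ along a sequence of $d$. If $p=k$, position $N_1+k$ is feasible but no position in part 5 is, so $\mathrm{FDP}\ge k/(N_1+k)$. The second case has the fixed probability $2^{-k}$, so the FDR eventually exceeds $\alpha$. ■

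Our main result shows that association removes this obstruction.

***Theorem 2 (FDR Control Theorem).*** *Let $\alpha\in(0,1)$ and $v\ge1$. Put*
$$\beta=3\ \text{ for }\mathcal R(v),\qquad \beta=38\log^*(1/\alpha)\ \text{ for }\mathcal C(v),\qquad \beta=\log(30/\alpha)\ \text{ for }\mathcal V(v).$$
*For every list in the corresponding class, the criterion with*
$$\psi(d)=\Big(\sqrt{d+\beta v}+\sqrt{3v}\Big)^2 \tag{2}$$
*has $\mathrm{FDR}\le\alpha$.*

The proof uses two lemmas. Extend the labels to an infinite sequence by appending independent fair signs, which preserves each class. For real $y\ge0$, define
$$Z(y)=\sup\{S_j:\ j\ge0,\ \text{at most }y\text{ of }X_1,\dots,X_j\text{ equal }-1\}.$$
This variable is nonnegative, and it is nondecreasing in $y$ and in the labels.

***Lemma 1.*** *Let the labels be associated. Let $\psi$ be positive, unbounded and continuously differentiable on $[0,\infty)$, with $\psi'>0$. If $E[Z(y)\wedge\lfloor\psi(y)/\alpha\rfloor]\le\mu(y)$ for all $y\ge0$, then*
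$$\mathrm{FDR}\le\alpha\sup_{u\ge0}\left\{\frac{u}{\psi(u)}+\int_u^\infty\frac{\mu(y)\psi'(y)}{\psi(y)^2}\,dy\right\}. \tag{3}$$

*Proof.* Changing a decoy into a target preserves every feasible position, so $T_K$ is nondecreasing in the labels. The same is true of $Y$, defined as $\psi^{-1}(\alpha T_K)$ if $K>0$ and as $0$ otherwise. Put $W(y)=Z(y)\wedge\lfloor\psi(y)/\alpha\rfloor$.

If $K>0$, then $D_K\le Y$, and hence $I_K-D_K\le Z(Y)$. Also $I_K\le T_K=\lfloor\psi(Y)/\alpha\rfloor$. Therefore
$$\mathrm{FDP}\le\alpha\,\frac{Y+W(Y)}{\psi(Y)},$$
and this also holds when $K=0$.

For fixed $y$, the variable $W(y)$ is nondecreasing in the labels, while $\mathbf 1\{Y\le y\}$ is nonincreasing. By association,
$$E[W(Y)\mathbf 1\{Y\le y\}]\le E[W(y)\mathbf 1\{Y\le y\}]\le\mu(y)P(Y\le y).$$
Multiply by $\psi'(y)/\psi(y)^2$ and integrate over $y\ge0$. This gives
$$E\frac{W(Y)}{\psi(Y)}\le E\int_Y^\infty\frac{\mu(y)\psi'(y)}{\psi(y)^2}\,dy,$$
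and (3) follows. ■

The use of a monotone number of discoveries follows Benjamini and Yekutieli (2001). Here it is combined with the running maximum $Z$ rather than with a single $p$-value.

***Lemma 2.*** *In each case of Theorem 2, put $a=\sqrt{3v}$ and $b=\beta v$. For $y\ge0$ and every integer $0\le L\le4(y+b)/\alpha$,*
$$E[Z(y)\wedge L]\le b+a\sqrt{y+b}.$$

Lemma 2 is proved in the Supplementary Information, Section 1.

*Proof of Theorem 2.* Since $a^2\le b$, we have $\psi(y)=(\sqrt{y+b}+a)^2\le4(y+b)$. By Lemma 2, we may apply Lemma 1 with $\mu(y)=b+a\sqrt{y+b}$. Differentiation gives $\psi(y)/\psi'(y)=y+\mu(y)$, so
$$\frac{\mu(y)\psi'(y)}{\psi(y)^2}=\frac{d}{dy}\,\frac{y}{\psi(y)}.$$
Since $y/\psi(y)\to1$, the expression in braces in (3) equals 1 for every $u$. ■

The correction $c(d)=\psi(d)-d$ in (2) satisfies $c(d)\sim\sqrt{12vd}$ and $c(0)\le4\beta v$. For $v\ge2$, the next theorem matches both bounds up to absolute constants.

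***Theorem 3 (Optimal FDR Control Theorem).*** *Fix $v>1$. Let $\psi(d)=d+c(d)$, where $c$ is positive and nondecreasing and may depend on $\alpha$. Suppose that the $\psi$-criterion has $\mathrm{FDR}\le\alpha$ throughout one of the three classes.*

*(i) For every $\alpha$,*
$$\liminf_{d\to\infty}\frac{c(d)}{\sqrt d}\ge\frac{v-1}{\sqrt{12\pi(v+1)}}.$$

*(ii) As $\alpha\to0$, for $\mathcal R(v)$, $\mathcal C(v)$ and $\mathcal V(v)$ respectively, $c(0)$ is at least*
$$v-o(1),\qquad \big(\tfrac{v-1}{51}-o(1)\big)\log^*(1/\alpha),\qquad \big(\tfrac{v-1}{2}-o(1)\big)\log(1/\alpha).$$
*The last constant is attained by a valid criterion $\psi(d)=(\sqrt{d+b}+a)^2$ in which $a$ depends only on $v$.*

The proof is in the Supplementary Information.

## 3 NUMERICAL COMPARISON

Table 1 evaluates the valid criteria for at most five spectra per peptide. Smaller entries allow more identifications. The entries are computed from the formulas; we have not tested the criteria on mass spectrometry data.

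**Table 1.** The corrected decoy count $\psi(D)$, rounded, for $m=v=5$ and $\alpha=0.01$.

| Criterion | Class | $D=100$ | $D=1{,}000$ | $D=10{,}000$ |
|---|---|---|---|---|
| $5(D+1)$, from Theorem 1(a) | $\mathcal R(5)$ | 505 | 5,005 | 50,005 |
| $3.9(D+5)$, from Chen et al. | $\mathcal R(5)$ | 410 | 3,920 | 39,020 |
| Theorem 2 | $\mathcal R(5)$ | 213 | 1,277 | 10,805 |
| Theorem 2 | $\mathcal V(5)$ | 247 | 1,305 | 10,831 |

## 4 DISCUSSION

For associated labels with bounded variance inflation, finite-sample FDR control costs an additive correction of order $\sqrt{vD}$ on long lists. At the spectrum level, $v$ can be any bound on the number of spectra per incorrect peptide that is fixed under the conditioning of Section 2.1. For short lists, $m(D+1)$ is less conservative than (2). The choice between criteria must be made without using the labels.

Association and the variance bound are assumptions about the labels given the ranking, and we do not address the estimation of $v$. Theorem 3 concerns criteria of the form (1), and it leaves the best coefficient of $\sqrt d$ open. Formula (2) does not reduce to $d+1$ at $v=1$, where the +1 criterion should be used. Finally, the $\log^*$ bound identifies the true rate, but at practical levels $\beta=\log(30/\alpha)$ is smaller and is also valid on $\mathcal C(v)$.

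# Supplementary Information

## Section 1 | Proofs of the upper bounds

### ➢ Maximal inequalities

Let $M(x)=\max_{0\le j\le x}S_j$. For associated, centered, square-integrable variables, Newman and Wright (1981, Theorem 2) proved that $E[(\max_{1\le i\le j}S_i)^2]\le\operatorname{Var}(S_j)$. Thus, in $\mathcal V(v)$,
$$E[M(x)^2]\le vx. \tag{S1}$$

For every integer $z\ge1$,
$$Z(y)\wedge z\le M(2y+z). \tag{S2}$$
Indeed, the walk first reaches the level $Z(y)\wedge z$ after at most $y$ downward steps, and hence within $2y+z$ steps.

It follows that $P(Z(y)\ge z)\le v(2y+z)/z^2$. For an integer $h\ge\max(y,1)$ and a real $L\ge h$, we obtain
$$E[Z(y)\wedge h]\le\sqrt{v(2y+h)},\qquad \sum_{h<z\le L}P(Z(y)\ge z)\le v\Big(2+\log\frac Lh\Big). \tag{S3}$$

In $\mathcal R(v)$ we also have, for $x,z>0$,
$$P(M(x)\ge z)\le e^{-z^2/(2vx)}. \tag{S4}$$
To prove this, we use the argument of Newman and Wright (1982). Let $A_i=\{M(i)\ge z\}$ and $\lambda>0$. Association gives $E[X_{i+1}e^{\lambda S_i}\mathbf 1_{A_i}]\ge0$. Since $e^t\ge1+t$,
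$$E[e^{\lambda S_{i+1}}\mathbf 1_{A_{i+1}}]\ge E[e^{\lambda S_i}\mathbf 1_{A_i}]+e^{\lambda z}P(A_{i+1}\setminus A_i).$$
Sum up to $j=\lfloor x\rfloor$. If group $g$ has $w_g$ members among the first $j$ labels, then
$$e^{\lambda z}P(A_j)\le Ee^{\lambda S_j}=\prod_g\cosh(\lambda w_g)\le e^{\lambda^2vx/2}.$$
Taking $\lambda=z/(vx)$ proves (S4).

### ➢ Proof of Lemma 2

Write $Z=Z(y)$ and $h=\lceil y+b\rceil$. By (S3), $E[Z\wedge h]\le a\sqrt{y+b}$. It remains to show that
$$\Sigma:=\sum_{h<z\le4h/\alpha}P(Z\ge z)\le b.$$

*The class $\mathcal V(v)$.* By (S3), $\Sigma\le v\log(4e^2/\alpha)\le v\log(30/\alpha)$.

*The class $\mathcal R(v)$.* For $z\ge h$ we have $2y+z\le3z-2b$, so $z^2/(2y+z)\ge(3z+2b)/9$. By (S2) and (S4), with $b=3v$,
$$\Sigma\le\int_b^\infty e^{-(3z+2b)/(18v)}\,dz=6ve^{-5/6}<3v.$$

*The class $\mathcal C(v)$.* For a finite nonempty index set $J$, put $S_J=\sum_{j\in J}X_j$ and $f_J=(S_J-|J|/4)_+$. Since $f_J\le S_J^2/|J|$, we have $Ef_J\le v$. Both $f_J$ and $S_J-f_J$ are nondecreasing in the labels. As in Newman (1980), association then gives $\operatorname{Cov}(f_J,f_{J'})\le\operatorname{Cov}(S_J,S_{J'})$. Hence
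$$E[f_Jf_{J'}]\le v^2+\operatorname{Cov}(S_J,S_{J'}).$$

Let $x\ge4$ be an integer and $u=xh$. Define $J_0=(0,u]$ and $J_i=(2^{i-1}u,2^iu]$ for $1\le i\le x$. If $Z\ge2^iu$, the first $2^iu$ labels contain at most $y\le u/4$ decoys. Then $f_J\ge|J|/4$ for both $J=J_0$ and $J=J_i$. Markov's inequality gives
$$2^iu\,P(Z\ge2^iu)\le\frac{32}{u}\big(v^2+\operatorname{Cov}(S_{J_0},S_{J_i})\big).$$
The covariances sum over $i$ to at most $vu$. Since $h\ge38v$,
$$\sum_{2xh<z\le2^{x+1}xh}P(Z\ge z)\le32\Big(\frac{v^2}{h}+v\Big)\le33v.$$

Apply this bound with $x_0=4$ and $x_{t+1}=2^{x_t}x_t$. Step $t$ covers $(2x_th,2x_{t+1}h]$, and $x_t\ge2/\alpha$ when $t=\log^*(1/\alpha)$. By (S3), the initial range $(h,8h]$ contributes at most $5v$. Thus $\Sigma\le5v+33v\log^*(1/\alpha)\le b$. ■

### ➢ Lemma 3

***Lemma 3.*** *Fix $v>1$. There are a constant $C_v$ and a function $\Lambda(q)\sim\frac{v-1}{2}\log q$ such that, throughout $\mathcal V(v)$,*
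$$E\big[Z(y)\wedge q\lceil y+1\rceil\big]\le\Lambda(q)+C_v\sqrt{y+1}$$
*for all $y\ge0$ and all integers $q\ge2$.*

*Proof.* Put $\rho=v-1$. Implied constants depend only on $v$.

First, fix $j\ge1$ and $r=j^{2/3}+2$. Let $\phi(s)=\max(-r,s\wedge r)$. For $i\le j$ and $S'=S_j-X_i$,
$$X_i\phi(S_j)=X_i\,\frac{\phi(S'+1)+\phi(S'-1)}2+\frac{\phi(S'+1)-\phi(S'-1)}2 .$$
The first term has nonnegative mean by association. The second is nonnegative, and it equals 1 when $|S_j|\le r-2$. Summing over $i$ and using Chebyshev's inequality gives $E[S_j\phi(S_j)]\ge j-vj^{2/3}$. Therefore
$$E(S_j-r)_+^2\le E[S_j^2-S_j\phi(S_j)]\le\rho j+vj^{2/3}.$$

Second, put $M=M(j)$ and $G=(M-r)_+$. Then $G^2=G(S_j-r)+G(M-S_j)$. The variable $G$ is nondecreasing in the labels, and $M-S_j$ is nonincreasing. By association, Cauchy–Schwarz and (S1),
$$E[G(M-S_j)]\le EG\cdot EM\le\|G\|_2\sqrt{P(M>r)}\sqrt{vj}\le\|G\|_2\,\frac{vj}{r}.$$
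Hence $\|G\|_2\le\|(S_j-r)_+\|_2+vj^{1/3}$, and so $EG^2\le\rho j+O(j^{5/6})$.

Third, write $Z=Z(y)$ and $h=\lceil y+1\rceil$. For an integer $x\ge h$, take $j=\lfloor2y\rfloor+x\le3x$. By (S3), $E[Z\wedge x]=O(\sqrt h+\log x)$. Using (S2) and the inequality $w^2\le(w-r)_+^2+2rw$ for $w\ge0$, we get
$$E(Z\wedge x)^2\le\rho x+O\big(h+x^{5/6}+x^{2/3}\sqrt h\big).$$
With $p=\lceil\log q\rceil$, it follows that
$$E\sum_{x=h}^{pqh}\frac{(Z\wedge x)^2}{x^2}\le\rho\log(pq)+O(\sqrt h).$$

Finally, let $w=Z\wedge qh$. If $w>h$, the sum inside the expectation is at least
$$(w-h)+w^2\Big(\frac1w-\frac1{pqh}\Big)\ge\Big(2-\frac1p\Big)(w-h).$$
We have $w=(Z\wedge h)+(w-h)_+$ and $E[Z\wedge h]\le\sqrt{3vh}$. The lemma follows with $\Lambda(q)=\rho\log(pq)/(2-1/p)$. ■

### ➢ Upper bounds in Theorem 1(b) and (c)

Apply Lemma 1 with $\psi(y)=y+1$. For (b), Lemma 2 allows $\mu(y)=2b\sqrt{y+1}$, because $b\ge a^2\ge1$. Thus
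$$\mathrm{FDR}\le(1+4b)\alpha\le153\,v\,\alpha\log^*(1/\alpha).$$
For (c), Lemma 3 with $q=\lceil1/\alpha\rceil$ gives $\mathrm{FDR}\le(1+\Lambda(q)+2C_v)\alpha$. ■

### ➢ Attainment in Theorem 3(ii)

Take $q=\lceil\alpha^{-1}\log^2(1/\alpha)\rceil$, $b=\Lambda(q)$ and $a=C_v$. For small $\alpha$ we have $b\ge1$ and
$$\psi(y)=(\sqrt{y+b}+a)^2\le(2b+2a^2)(y+1)\le\alpha q(y+1).$$
By Lemma 3, Lemma 1 applies with $\mu(y)=b+a\sqrt{y+b}$. The computation in the proof of Theorem 2 gives $\mathrm{FDR}\le\alpha$. Moreover, $\psi(0)\sim\frac{v-1}2\log(1/\alpha)$. ■

## Section 2 | Proofs of the lower bounds

### ➢ Lemma 4

Let $U$ be the number of labels before the first $-1$.

***Lemma 4.*** *Let $m\ge1$ be an integer and $v>1$. There are infinite label sequences such that, as $L\to\infty$,*

*(a) $E[U\wedge L]\to m$, in $\mathcal R(m)$;*

*(b) $E[U\wedge L]\ge(\frac{v-1}{51}-o(1))\log^*L$, in $\mathcal C(v)$;*

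*(c) $E[U\wedge L]\ge(\frac{v-1}{2}-o(1))\log L$, in $\mathcal V(v)$.*

*Proof of (a).* Use consecutive groups of size $m$. Then $U/m$ is geometric with mean 1.

For (b) and (c), we use the following device. To *force* $X_j$ by an event $F$ with $P(F)\le1/2$, take a fresh independent bit $B_j$ with $P(B_j=0)=1/(2-2P(F))$. Set $X_j=-1$ exactly when $F$ fails and $B_j=0$. Then $X_j$ is fair. In both constructions, the labels are nondecreasing functions of independent variables, so they are associated.

*Proof of (b).* Put $\gamma=(v-1)/17$. Split the indices into consecutive blocks of lengths $n_i=\lceil2\gamma\rceil2^{i^2}$ for $i\ge1$. These lengths satisfy
$$\sum_{l\le i}n_l\le2n_i,\qquad\sum_{l\ge i}\frac1{n_l}\le\frac2{n_i},\qquad\sum_{i\ge1}\frac{n_i}{n_{i+1}}=\frac16 .$$
Let $G_i$ be independent events with $P(G_i)=\gamma/n_i$.

We define the labels in stages. Let $A_t$ be the event that all labels of stages before $t$ equal $+1$, and let $q_t=P(A_t)$, with $q_1=1$. If these stages contain $\ell$ labels, association gives $q_t\ge2^{-\ell}$. Stage $t$ consists of the next $s_t=\lceil1/q_t\rceil$ blocks. In this stage, force each label of block $i$ by
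$$F_i=G_i\cup\Big(A_t\cap\bigcup_{l>i,\ l\text{ in stage }t}G_l\Big).$$
This is allowed because $P(F_i)\le2\gamma/n_i\le1/2$.

We check the covariances. Let $j$ lie in block $i$, and let $j'\ne j$ lie in the same or an earlier block. The bit $B_j$ is independent of $(X_{j'},\mathbf 1_{F_i})$, so
$$\operatorname{Cov}(X_{j'},X_j)=2P(B_j=0)\,E[X_{j'}\mathbf 1_{F_i}]\le2E[X_{j'}\mathbf 1_{F_i}]\le4\gamma/n_i. \tag{S5}$$
For fixed $j$, these terms total at most $8\gamma$.

Now fix $j'$ in stage $t$, and let $i$ be a later block. Then
$$E[X_{j'}\mathbf 1_{F_i}]\le\operatorname{Cov}(X_{j'},\mathbf 1_{G_i})+2\gamma/n_{i+1}.$$
The covariance on the right vanishes if $i$ is in a later stage. If $i$ is in stage $t$, it is at most $2q_t\gamma/n_i$. This is because switching $G_i$ can change $X_{j'}$ only on $A_t$, which is independent of $G_i$. By (S5), the later blocks contribute at most $4\gamma q_ts_t+4\gamma/6\le9\gamma$. Every row of the covariance matrix therefore sums to at most $1+17\gamma=v$.

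For $i$ in stage $t$, the event $A_t\cap G_i$ makes all labels through block $i$ equal to $+1$. So each stage completed by index $L$ contributes at least $s_tq_t\gamma\ge\gamma$ to $E[U\wedge L]=\sum_{j\le L}P(U\ge j)$.

If the first $t$ stages contain $\ell_t$ labels, then
$$\ell_{t+1}\le2\lceil2\gamma\rceil\,2^{(\ell_t+2^{\ell_t})^2}.$$
Hence $\log^*\ell_{t+1}\le\log^*\ell_t+3$ for large $t$. At least $\frac13\log^*L-O(1)$ stages are therefore completed by index $L$, which proves (b).

*Proof of (c).* Put $\gamma=(v-1)/2$. Let $\xi$ be a nonnegative integer variable with $P(\xi\ge j)=\pi_j=\gamma/(j+2\gamma)$ for $j\ge1$. Force $X_j$ by $\{\xi\ge j\}$. For $i<j$,
$$P(X_i=X_j=-1)=\frac1{4(1-\pi_j)},\qquad\operatorname{Cov}(X_i,X_j)=\frac{\pi_j}{1-\pi_j}\le\frac\gamma j.$$
Thus $\operatorname{Var}(S_j)\le(1+2\gamma)j=vj$. Since $U\ge\xi$, we get $E[U\wedge L]\ge\sum_{j\le L}\pi_j\sim\gamma\log L$. ■

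### ➢ Lower bounds in Theorem 1 and Theorem 3(ii)

We use the arrangement of He et al. (2015, Theorem 3). Place $N_1=\lceil\psi(0)/\alpha\rceil$ correct targets first, followed by $L=\lfloor1/(\alpha\log(1/\alpha))\rfloor$ incorrect identifications labeled as in Lemma 4. Position $N_1+(U\wedge L)$ is feasible, so
$$\mathrm{FDR}\ge\frac{E[U\wedge L]}{N_1+L}\ge\frac{\alpha\,E[U\wedge L]}{\psi(0)+o(1)}.$$
Also $\log L\sim\log(1/\alpha)$ and $\log^*L\sim\log^*(1/\alpha)$. Taking $\psi(0)=1$ gives the lower bounds in Theorem 1. Requiring $\mathrm{FDR}\le\alpha$ gives those in Theorem 3(ii). ■

### ➢ Proof of Theorem 3(i)

We build a list with two possible cutoff regions, such that the choice between them biases the FDP upward.

Put $m=\lceil v\rceil$ and $\theta=(v-1)/(m-1)$. Let $d\to\infty$ through multiples of $m$, with $\alpha$ and $v$ fixed. Since $c$ is nondecreasing, it suffices to prove
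$$c(3d)\ge\Big(\frac{v-1}{\sqrt{4\pi(v+1)}}-o(1)\Big)\sqrt d. \tag{S6}$$
We may restrict attention to those $d$ for which $c(3d)\le v\sqrt d$.

*The list.* There are $6d$ incorrect labels. Those with indices in $(2d,4d]$ form independent groups of size $m$. Each group is all $+1$ with probability $\theta/2$, is all $-1$ with probability $\theta/2$, and otherwise has independent fair labels. All remaining labels are independent.

A grouped label can be written as $\operatorname{sign}(2\zeta_g+\eta_j)$, with independent $\zeta_g\in\{-1,0,1\}$ and fair signs $\eta_j$. So the labels are associated, and two labels in one group have covariance $\theta$. The law lies in $\mathcal C(v)$, and in $\mathcal R(v)$ when $v$ is an integer.

The list consists of $N_1$ correct targets, the first $4d$ incorrect identifications, $N_2$ correct targets, and the last $2d$ incorrect identifications. Here
$$N_1=\lceil d/\alpha\rceil-d,\qquad N_1+N_2=\lceil\psi(2d)/\alpha\rceil-2d,$$
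and $N_2>0$ for large $d$. Let $k^*$ be the position of the last correct target. It is feasible exactly when $S_{4d}\ge0$.

*The cutoff.* Let $\Omega$ be the event that $|S_i-S_j|\le\sqrt{|i-j|}\log d$ for all $0\le i,j\le6d$. Hoeffding's inequality for the independent groups and a union bound give $P(\Omega^c)=o(1/d)$. We work on $\Omega$.

If the first $k$ positions contain $j$ incorrect and $N$ correct identifications, then
$$D_k-\alpha T_k=\tfrac{1-\alpha}2\,j-\tfrac{1+\alpha}2\,S_j-\alpha N. \tag{S7}$$
Up to an error $O(\sqrt d\log d)$, this equals $\frac{1-\alpha}2(j-2d)$ when $N=N_1$, and $\frac{1-\alpha}2(j-4d)$ when $N=N_1+N_2$. Moreover, $c(D_k)$ is always positive, and it is $O(\sqrt d)$ for $j\le5d$.

Consequently, $K$ is positive and is not the last position. The number $j$ of incorrect identifications up to $K$ satisfies
$$j=2ld+O(\sqrt d\log d)\quad\text{for some }l\in\{1,2\}.$$

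If $S_{4d}\ge0$, then $l=2$. If $S_{4d}<-\log^3d$, then at every position $k=k^*+i$ with $i\ge0$ we have $D_k\ge2d$, and (S7) gives
$$\psi(D_k)-\alpha T_k\ge\tfrac{1-\alpha}2\,i-\tfrac{1+\alpha}2\big(S_{4d}+\sqrt i\log d\big)-\alpha>0$$
for large $d$. The positions in the second run of correct targets are then infeasible too, so $l=1$.

The remaining event $\{-\log^3d\le S_{4d}<0\}$ has probability $O(d^{-1/2}\log^3d)$. This is because $S_{2d}$ is a simple random walk independent of $S_{4d}-S_{2d}$.

*The FDP.* Position $K+1$ is infeasible, so $\alpha T_K<\psi(D_K+1)$. We also have
$$I_K=D_K+S_j,\qquad S_j=S_{2ld}+o(\sqrt d),\qquad \psi(D_K+1)=ld+O(\sqrt d\log d).$$
Hence, uniformly on $\Omega$,
$$\frac{\mathrm{FDP}}\alpha-1\ge\frac{S_j-1-c(D_K+1)}{\psi(D_K+1)}\ge\frac{S_{2ld}}{ld}-\frac{c(3d)}d-o(d^{-1/2}).$$

Now take expectations. On $\Omega$ we have $S_{2ld}/(ld)=O(d^{-1/2}\log d)$, so the remaining event contributes $o(d^{-1/2})$. So does $\Omega^c$, since all terms are bounded. Using $ES_{2d}=0$ and $\mathrm{FDR}\le\alpha$, we obtain
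$$c(3d)\ge E\big[(\tfrac12S_{4d}-S_{2d})\mathbf 1\{S_{4d}\ge0\}\big]-o(\sqrt d).$$

Finally, $\operatorname{Var}(S_{4d})=2d(v+1)$ and $\operatorname{Cov}(\tfrac12S_{4d}-S_{2d},S_{4d})=d(v-1)$. The vector $(S_{2d},S_{4d})/\sqrt d$ is asymptotically Gaussian and has bounded second moments. The last expectation is therefore
$$(1+o(1))\,\frac{d(v-1)}{\sqrt{4\pi d(v+1)}},$$
which proves (S6). ■
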